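\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\y}{\mathbf{y}}
\renewcommand{\u}{\mathbf{u}}
\renewcommand{\hat}{\widehat}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\sep}{\mathrm{sep}}
\newcommand{\ES}{\operatorname{ES}}
\newcommand{\e}{\epsilon}

\title{\bf Testing Elliptical Models in High Dimensions without Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goodness-of-fit tests for high-dimensional elliptical models assume independent observations. We show that this assumption can be removed altogether. We construct a test whose level is controlled in finite samples whenever the observations are individually elliptical with a common scatter matrix. The scatter matrix, the radial laws and \emph{the joint law of the observations} are unrestricted. We then determine what tests with this guarantee can achieve. A product alternative with unknown coordinate scales can be detected if and only if its marginal law is not a multiplicative factor of the normal law. For a local family of alternatives with excess kurtosis $\kappa$, we find the exact minimax power at level $\alpha$. If the sample size $n$ exceeds $\sqrt p$ by a power of the dimension $p$, it tends to $\min\{1,\alpha e^{\tau}\}$, where $\tau=\lim\kappa\sqrt{p\log(n^2/p)/24}$. If $n\lesssim\sqrt p$, the detection boundary has order $1/n$. When the dependence is separable, but of any strength, the same statistic recovers the optimal rate for independent data in the regime $p\asymp n$.
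\end{abstract}

\noindent{\it Keywords: elliptical models, goodness-of-fit, arbitrary dependence, minimax testing, Riesz products}

\section{Introduction}

A centered elliptical vector in $\R^p$ is a product $\xi\Sigma^{1/2}\u$ of a positive radial variable, the square root of a scatter matrix, and an independent direction that is uniform on the unit sphere. Such vectors are a standard model for asset returns and other heavy-tailed data. In many of these applications the observations are plainly dependent. Returns form a time series, and biological samples share batches and ancestry \citep{efron}. A goodness-of-fit test that presumes independence may then reject although the elliptical model is correct.

In high dimensions, \citet{wl} gave a kurtosis test that is asymptotically valid for every $\Sigma$, provided that $p\asymp n$, the radial variable is concentrated, and the observations are i.i.d. Further tests of ellipticity are due to \citet{zf} and \citet{wu}. Related tests address normality \citep{cx} and independent component models \citep{lwl}. These procedures are all designed for independent observations. Normality tests for time series, such as that of \citet{baing}, concern fixed dimension and rely on stationarity and decaying correlations. Such conditions are hard to check in high dimensions, where even the detection of dependence between observations has basic limitations \citep{hoff}. We know of no test of ellipticity that is valid when the dependence between observations is as free as the dependence between variables.

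This paper studies that problem. Given an $n\times p$ matrix $X$ with rows $\x_1,\dots,\x_n$, we test
\begin{equation}\label{eq:null}
\mathsf H_0:\ \text{ each of $\x_1,\dots,\x_n$ is centered elliptical, with the same scatter matrix,}
\end{equation}
and assume nothing about how the rows are coupled. There are two reasons to expect that \eqref{eq:null} cannot be tested. First, one observation is useless, because every symmetric law is a mixture of the rank-one elliptical laws on $\{\pm\x\}$. Second, further observations obey no law of large numbers. If an elliptical law is written as a mixture in any way, then $\mathsf H_0$ permits us to choose one component at random and draw the whole sample from it.

Nevertheless, \eqref{eq:null} can be tested consistently when $n$ and $p$ are both large. From \citet{wl} we take the idea of averaging a measure of kurtosis over the coordinates, along with the role of the entrywise $\ell_4$ norm of the correlation matrix $R$. Two further ideas replace independence. The \emph{harmonic} mean of the sample kurtoses is controlled, by an algebraic identity, through an average of functions of single rows. Also, although $R$ cannot be estimated under \eqref{eq:null}, its norms admit upper confidence bounds that hold under every coupling.

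Our theory describes both the resulting tests and their limits. Theorems~\ref{thm:level} and~\ref{thm:refined} control the level. Theorem~\ref{thm:power} gives detection rates, which show that separable dependence costs only a constant factor when $p\asymp n$. Theorem~\ref{thm:factor} characterizes the detectable product alternatives. Theorem~\ref{thm:sharp} gives the exact limiting minimax power against a local family. For $p\asymp n$, it shows that excess kurtosis becomes detectable with power tending to one at
\begin{equation}\label{eq:boundary}
\log(1/\alpha)\sqrt{\frac{24}{p\log n}},
\end{equation}
compared with order $(pn)^{-1/2}$ under independence. In this sense, $n$ observations whose dependence is unknown are worth about $\log n$ observations known to be independent.

The main difficulty in Theorem~\ref{thm:sharp} is the lower bound, which requires disguising an i.i.d.\ non-elliptical sample as a dependent elliptical one. We show that a single random rescaling of the columns can make nearly $\sqrt p$ of the most extreme rows elliptical at once, while leaving the other rows almost unchanged. The rescaling is built from an imaginary Riesz product, a device from the theory of lacunary series \citep{sz}.

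\medskip
\noindent\textbf{Notation and conventions.} We write $\|A\|_d$ for the entrywise $\ell_d$ norm of a matrix, $\|A\|_{\op}$ for its operator norm, and $A^{\circ d}$ for its entrywise power. The variable $z$ is standard normal, with density $\varphi$, distribution function $\Phi$ and tail $\bar\Phi$. We use the Hermite polynomials $H_2(x)=x^2-1$ and $H_4(x)=x^4-6x^2+3$. The relations $\lesssim$ and $\asymp$ hide constants that do not depend on $n$ or $p$. The positive constants $C$ and $c$ may change from line to line. The level $\alpha\in(0,1)$ is fixed.

\section{Method}

All entries of $X$ are non-zero almost surely in the models we consider. Let $r_i$, $c_j$ and $\bar m$ be the geometric means of $|x_{ij}|$ over row $i$, over column $j$, and over the whole matrix. With $\gamma=\exp(\E\log|z|)$, define $\tilde X$ by
\[
\tilde x_{ij}=\frac{\gamma\,\bar m\,x_{ij}}{r_i\,c_j}.
\]
This matrix is unchanged when the rows and columns of $X$ are multiplied by positive numbers. All of our statistics are functions of $\tilde X$.

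For a set $I$ of $k$ rows, let $\hat\kappa_j=(\frac1k\sum_{i\in I}\tilde x_{ij}^4)/(\frac1k\sum_{i\in I}\tilde x_{ij}^2)^2$, which lies in $[1,k]$, and put
\[
T_I=\frac1p\sum_{j=1}^p\Big(3-\frac{9}{\hat\kappa_j}\Big).
\]
We write $T$ when $I$ contains all rows. The reason for this form is that any numbers $(y_i)_{i\in I}$, with empirical moments $m_2,m_4$ and kurtosis $\hat\kappa=m_4/m_2^2$, satisfy
\begin{equation}\label{eq:key}
\frac1k\sum_{i\in I}H_4(y_i)-\Big(3-\frac9{\hat\kappa}\Big)=\frac{(m_4-3m_2)^2}{m_4}=\hat\kappa\Big(m_2-\frac3{\hat\kappa}\Big)^2\ \geq\ 0.
\end{equation}
Hence $T_I$ is at most the average of $H_4$ over the entries, however the columns are scaled. In particular, the bound holds at the unknown true scales, and these need not be estimated.

Large values of $T$ indicate heavy tails. For other departures we use the omnibus statistic
\[
D=\inf_{b_1,\dots,b_p>0}\ \sup_{x\in\R}\Big|\frac1{np}\sum_{i,j}1\{b_j\tilde x_{ij}\le x\}-\Phi(x)\Big|.
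\]

\subsection{Bounding the null fluctuations}

Let $\hat\Sigma=\tilde X^\top\tilde X/n$ and $\hat\Gamma=\tilde X\tilde X^\top/p$, and define
\[
\hat\sigma=\frac{\|\hat\Sigma\|_4^2}{p},\qquad
\hat\varsigma=\frac{\|\hat\Sigma\|_2}{p},\qquad
\hat\sigma_{\sep}=\frac{\|\hat\Sigma\|_4^2\,\|\hat\Gamma\|_4^2}{np}+\hat\varsigma^{\,2}.
\]
The basic test rejects when $T>C_\alpha\hat\sigma$, where $C_\alpha$ is the constant of Theorem~\ref{thm:level}. The omnibus test rejects when $D>C_\alpha\hat\varsigma^{\,1/3}$. If the dependence is known to be separable, one may reject when $T>C_\alpha\hat\sigma_{\sep}$.

\subsection{A refined test with an explicit critical value}

Fix $\e\in(0,1/2)$ and an integer $k\le n$. Let $I$ contain the $k$ rows with the largest values of $\sum_jH_4(\tilde x_{ij})$. Compute the kurtoses $\hat\kappa_j$ and the uncentered sample correlation matrix $\hat R$ from these rows of $\tilde X$, and put
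\[
d_j=\max\{1,3/\hat\kappa_j\},\qquad \hat V=\sum_{j,l=1}^pd_j^2d_l^2\hat R_{jl}^4.
\]
Let $\ES(u)=\varphi(\bar\Phi^{-1}(u))/u$ be the mean of the upper $u$-tail of the normal law. The refined test rejects on the event
\[
\mathsf R_k(\alpha)=\Big\{pT_I>\ES(\alpha k/n)\sqrt{24\hat V}\ \ \text{ and }\ \ \|\hat\Sigma\|_{\op}\le p^{1/2-\e}\Big\}.
\]
For $k=n$ and $\alpha=0.05$, the critical value is about $2.06$. The use of a tail mean in place of a quantile is familiar from the aggregation of dependent risks and $p$-values \citep{rusch,vw}. There the marginal laws are known, whereas here they depend on an unrestricted $\Sigma$.

\section{Theory}

\subsection{Level}

The following assumption contains the null hypothesis \eqref{eq:null}.

\begin{assumption}\label{a:null}
We have $\x_i=\xi_i\Sigma^{1/2}\u_i$ for $i=1,\dots,n$. Here $\Sigma$ is a deterministic positive semidefinite matrix with positive diagonal, $\xi_i>0$, and each $\u_i$ is uniform on the unit sphere. The joint law of $(\xi_1,\u_1,\dots,\xi_n,\u_n)$ is otherwise arbitrary.
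\end{assumption}

\noindent\textbf{Examples.} The assumption covers i.i.d.\ elliptical samples with any radial law, and all centered stationary Gaussian processes, including those that have long memory or are not ergodic. It also covers Gaussian random walks and samples with duplicated rows. Any of these may be multiplied by an arbitrary common volatility process. We call $X$ \emph{separable} if $X=\diag(a_1,\dots,a_n)AZB$, where $Z$ has i.i.d.\ standard normal entries, $A$ and $B$ are deterministic, and the $a_i$ are arbitrary positive random variables.

\begin{theorem}\label{thm:level}
There is a constant $C_\alpha$, depending only on $\alpha$, such that for all $n$ and $p$, Assumption~\ref{a:null} implies
\[
\P(T>C_\alpha\hat\sigma)\le\alpha\qquad\text{and}\qquad\P(D>C_\alpha\hat\varsigma^{\,1/3})\le\alpha.
\]
If $X$ is also separable, then $\P(T>C_\alpha\hat\sigma_{\sep})\le\alpha$.
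\end{theorem}

\begin{theorem}\label{thm:refined}
If $p\to\infty$ and $\log n\lesssim\log p$, then $\P(\mathsf R_k(\alpha))\le\alpha+o(1)$, uniformly over $1\le k\le n$ and over all laws satisfying Assumption~\ref{a:null}.
\end{theorem}

\subsection{Power and optimality}

From now on $n,p\to\infty$ with $\log n\asymp\log p$. We call a finite family of random elements $(U_a)$ \emph{weakly dependent} if, for each $q\ge2$ and all centered variables $f_a(U_a)$,
\[
\Big\|\sum_af_a(U_a)\Big\|_{L^q}\le C_q\Big(\sum_a\|f_a(U_a)\|_{L^q}^2\Big)^{1/2},
\]
with $C_q$ free of $n$ and $p$. By the Marcinkiewicz--Zygmund inequality, this holds for independent families, and hence for families whose dependency graph has bounded degree.

\begin{assumption}\label{a:alt}
The matrix $X$ is obtained by positive rescalings of the rows and columns of a matrix $Y$ with identically distributed rows. The rows of $Y$ are weakly dependent, and so are its columns. Its entries have mean $0$ and variance $1$, and $\|y_{ij}\|_{L^q}+\|\log|y_{ij}|\|_{L^q}\le C_q$ for each $q$.
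\end{assumption}

\begin{theorem}\label{thm:power}
Suppose that Assumption~\ref{a:alt} holds, and let $\Delta=\frac1p\sum_j(3-9/\E y_{1j}^4)$. Then
\[
T=\Delta+O_{\P}\Big(\frac1n+\frac1p\Big),\qquad
\hat\sigma=O_{\P}\Big(\frac1n+\frac1{\sqrt p}\Big),\qquad
\hat\sigma_{\sep}=O_{\P}\Big(\frac1n+\frac1p\Big).
\]
Thus the basic test has power tending to one if $\Delta/(n^{-1}+p^{-1/2})\to\infty$, and the separable test does if $\Delta/(n^{-1}+p^{-1})\to\infty$.
\end{theorem}

To discuss optimality, let $S$ be an $n\times p$ matrix with i.i.d.\ entries from a law $Q$. The minimax power against $Q$, when the units of the variables are unknown, is
\[
\beta(Q)=\sup_\phi\ \inf_{b_1,\dots,b_p>0}\E\,\phi\big(S\diag(b_1,\dots,b_p)\big).
\]
The supremum runs over all randomized tests with $\E\phi(X)\le\alpha$ under every law satisfying Assumption~\ref{a:null}. We call $Q$ a \emph{factor of the normal law} if $bs\sim N(0,1)$ for $s\sim Q$ and some independent $b>0$.

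\begin{theorem}\label{thm:factor}
Let $Q$ be a fixed law with mean $0$ and variance $1$, under which $\log|s|$ has all moments. If $Q$ is a factor of the normal law, then $\beta(Q)=\alpha$ for all $n$ and $p$. Otherwise the power of the omnibus test tends to one, and so $\beta(Q)\to1$.
\end{theorem}

\noindent\textbf{Remarks.} A non-normal factor has zero skewness and kurtosis $3/\E b^4<3$. So every skewed or heavy-tailed $Q$ is detectable, including the Laplace and Beta alternatives of \citet{wl}. Centered uniform and random sign variables are factors. This is why the test based on $T$ is one-sided: dependence can imitate light tails exactly.

For local alternatives we take $Q_h=\frac12N(0,1-h)+\frac12N(0,1+h)$, whose excess kurtosis is $\kappa=3h^2$. Under this law each entry has its own volatility, whereas an elliptical model allows only one volatility per row.

\begin{theorem}\label{thm:sharp}
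Suppose that $\log n/\log p\to a\in(0,\infty)$.
\begin{enumerate}
\item[(a)] If $a>1/2$ and $\kappa\sqrt{p\log(n^2/p)/24}\to\tau\in[0,\infty)$, then
\[
\beta(Q_h)\ \to\ \min\{1,\alpha e^\tau\}.
\]
If $\tau>\log(1/\alpha)$, then the refined test with $k=\lceil p^{1/2+\e}\rceil$ has power tending to one for all sufficiently small $\e$.
\item[(b)] There is an absolute constant $c_0>0$ such that $\beta(Q_h)\to\alpha$ whenever $\kappa\le c_0/n$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remarks.} Part (a) gives \eqref{eq:boundary}. Part (b) and Theorem~\ref{thm:power} show that the boundary has order $1/n$ when $n\lesssim\sqrt p$. The lower bounds use only null laws whose rows share one elliptical distribution, so they also apply to \eqref{eq:null}. Since $\chi^2(Q_h\|N(0,1))\asymp\kappa^2$ for small $h$, no test detects $\kappa=o((np)^{-1/2})$ even if independence is known. The separable test is therefore rate-optimal when $p\asymp n$.

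As in \citet{wl}, the center of the data is taken as known. The constant $C_\alpha$ that results from our proof is conservative, and we have not examined the tests numerically.

\newpage
\begin{center}{\Large\bf Supplementary Material}\end{center}
\appendix

Appendix~\ref{app:pre} fixes notation. Appendices~\ref{app:level} and~\ref{app:refined} prove the two results on level. Appendix~\ref{app:power} proves Theorems~\ref{thm:power} and~\ref{thm:factor}, and Appendix~\ref{app:sharp} proves Theorem~\ref{thm:sharp}. Background results on Gaussian vectors are stated in Appendix~\ref{app:back}.

\section{Preliminaries}\label{app:pre}

A sequence is \emph{negligible} if it is $O(p^{-A})$ for every $A$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. We write $U\prec b$, or $U=O_\prec(b)$, if $|U|\le p^\delta b$ w.o.p.\ for each fixed $\delta>0$. This follows from bounds $\|U\|_{L^q}\le C_qb$ for all $q$. When $\log n\lesssim\log p$, a union bound makes such statements simultaneous over rows and columns, whatever their dependence.

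Under Assumption~\ref{a:null}, let $R$ be the correlation matrix of $\Sigma$. Multiplying each $\u_i$ by an independent $\chi_p$ variable shows that $X$ is a positive rescaling of the rows and columns of a matrix $G$ whose rows $\g_i$ are each $N(0,R)$. By invariance, we take $X=G$ in Appendices~\ref{app:level} and~\ref{app:refined}. Put
\[
\lambda=\|R\|_{\op},\qquad V=\|R\|_4^4,\qquad\varsigma=\|R\|_2/p,\qquad w_i=\gamma/r_i.
\]
Then
\begin{equation}\label{eq:norms}
p\le V\le\|R\|_2^2\le\lambda p,\qquad\lambda/p\le\varsigma,\qquad\varsigma^2\le\sqrt V/p\le\varsigma.
\end{equation}
The columns of $\tilde X$ are positive multiples of those of $(w_ig_{ij})$. Also,
\begin{equation}\label{eq:expand}
\begin{split}
\sum_jH_4(w_ig_{ij})&=\sum_jH_4(g_{ij})+E_i,\\
E_i&=(w_i^4-1)\sum_jH_4(g_{ij})+6(w_i^4-w_i^2)\sum_jH_2(g_{ij})+3p(w_i^2-1)^2.
\end{split}
\end{equation}
By Lemma~\ref{lem:gauss}(a), the two sums in $E_i$ are centered, with variances $24V$ and $2\|R\|_2^2$.

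\section{Finite-sample level}\label{app:level}

\begin{proof}[Proof of Theorem~\ref{thm:level}]
We first claim that
\begin{equation}\label{eq:ET}
\E T_+\le\E\Big|\frac1{np}\sum_{i,j}H_4(g_{ij})\Big|+C\varsigma^2.
\end{equation}
If $\lambda>p/40$, this holds because $T\le3$ and $\varsigma>1/40$. Otherwise Lemma~\ref{lem:w}, \eqref{eq:norms} and the Cauchy--Schwarz inequality give $\E|E_i|\le Cp\varsigma^2$. The claim then follows from \eqref{eq:key} and \eqref{eq:expand}.

The triangle inequality over rows now gives $\E T_+\le C\sqrt V/p$. Write
\[
\frac{T_+}{\hat\sigma}=\frac{pT_+}{\sqrt V}\cdot\Big(\frac{\|R\|_4}{\|\hat\Sigma\|_4}\Big)^2.
\]
By Lemma~\ref{lem:cert}, the second factor has a bounded moment of order $1/6$. H\"older's inequality gives $\E(T_+/\hat\sigma)^{1/7}\le C$.

If $X$ is separable, then $G$ can be taken jointly normal with covariance $R'\otimes R$, where $R'$ is a correlation matrix. The first term in \eqref{eq:ET} is then at most $\sqrt{24}\,\|R\|_4^2\|R'\|_4^2/(np)$. Lemma~\ref{lem:cert} applies also to $G^\top$, where it compares $R'$ with $\hat\Gamma$. The same argument gives $\E(T_+/\hat\sigma_{\sep})^{1/13}\le C$.

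Finally, let $F_i$ be the empirical distribution function of the entries of $\g_i$. Since $|\Phi(wx)-\Phi(x)|\le|\log w|$, we have
\[
D\le\frac1n\sum_i\big(\|F_i-\Phi\|_\infty+|\log w_i|\big).
\]
As in \citet{as}, Lemma~\ref{lem:gauss}(a) gives $\var F_i(x)\le p^{-2}\sum_{j,l}|R_{jl}|\le\varsigma$. A grid of $J$ normal quantiles gives $\E\|F_i-\Phi\|_\infty\le1/J+\sqrt{J\varsigma}$. With $J=\lceil\varsigma^{-1/3}\rceil$ and Lemma~\ref{lem:w}, we obtain $\E D\le C\varsigma^{1/3}$. Hence $\E(D/\hat\varsigma^{\,1/3})^{1/2}\le C$ by Lemma~\ref{lem:cert}. All constants are absolute, so Markov's inequality proves the three statements.
\end{proof}

\begin{lemma}\label{lem:cert}
Suppose that each row of $X=G$ is $N(0,R)$. If $\|\cdot\|$ is one of $\|\cdot\|_2$, $\|\cdot\|_4$ and $\|\cdot\|_{\op}$, then $\E(\|R\|/\|\hat\Sigma\|)^{1/3}\le C$ for an absolute constant $C$.
\end{lemma}

\begin{proof}
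Let $M$ be positive semidefinite with $\tr(MR)=1$. Put $q_i=\g_i^\top M\g_i$ and $\bar q=\prod_iq_i^{1/n}$. Since $\bar m$ is the geometric mean of the $r_i$, the AM--GM inequality gives
\begin{equation}\label{eq:amgm}
\sum_{j,l}c_jc_l\hat\Sigma_{jl}M_{jl}=\frac{\gamma^2\bar m^2}{n}\sum_i\frac{q_i}{r_i^2}\ \ge\ \gamma^2\bar q.
\end{equation}
Each $q_i$ is distributed as a convex combination of $\chi_1^2$ variables. So the AM--GM and Jensen inequalities give $\E\bar q^{-2/5}\le\E q_1^{-2/5}\le\E|z|^{-4/5}<\infty$.

For $d\in\{2,4\}$, take $M=R^{\circ(d-1)}/\|R\|_d^d$, which is positive semidefinite by the Schur product theorem. The exponent conjugate to $d$ is at most $2$. By H\"older's inequality, the left side of \eqref{eq:amgm} is therefore at most $\Theta\|\hat\Sigma\|_d/\|R\|_d$, where
\[
\Theta^2=\sum_{j,l}c_j^2c_l^2R_{jl}^d\big/\|R\|_d^d.
\]
For the operator norm, take $M=vv^\top/\lambda$ with $v$ a leading unit eigenvector of $R$. The same bound then holds with $\Theta=\sum_jc_j^2v_j^2$.

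In each case $\E\Theta^2\le\max_j\E c_j^4\le3$, because $c_j^4\le\frac1n\sum_ig_{ij}^4$. We have shown that $\|R\|/\|\hat\Sigma\|\le\Theta/(\gamma^2\bar q)$. H\"older's inequality with exponents $6$ and $6/5$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:w}
We have $\|\log w_i\|_{L^2}\le C\varsigma$ and $\|\log w_i\|_{L^q}\le C_q\sqrt{\lambda/p}$ for each $q$. If $\lambda\le p/40$, then also $\|w_i^d-1\|_{L^2}\le C\varsigma$ for $d\in\{2,4\}$.
\end{lemma}

\begin{proof}
The first bound follows from Lemma~\ref{lem:gauss}(a), since $\log(\gamma/|x|)$ is even and centered. For $|t|\le p/(2\lambda)$, Lemma~\ref{lem:gauss}(b) gives
\[
\E w_i^t\le\big(\E(\gamma/|z|)^{t\lambda/p}\big)^{p/\lambda}\le\exp(Ct^2\lambda/p).
\]
Taking $t=\pm\frac12\sqrt{p/\lambda}$ proves the second bound. If $\lambda\le p/40$, we also get $\E w_i^{16}\le C$. Since $|w^d-1|\le C|\log w|+w^4\log^2w$ for $w>0$, it follows that $\|w_i^d-1\|_{L^2}\le C(\varsigma+\lambda/p)\le C\varsigma$.
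\end{proof}

\section{Level of the refined test}\label{app:refined}

\begin{proof}[Proof of Theorem~\ref{thm:refined}]
If $\lambda>p^{1/2-\e/2}$, then $\P(\mathsf R_k(\alpha))\le Cp^{-\e/6}$ by Lemma~\ref{lem:cert}. So assume that $\lambda\le p^{1/2-\e/2}$, which implies $\lambda/\sqrt V\le p^{-\e/2}$.

Let $W_i=\sum_jH_4(g_{ij})/\sqrt{24V}$, and let $\bar W$ be the average of $W_i$ over $I$. Lemmas~\ref{lem:w} and~\ref{lem:gauss}(c), together with \eqref{eq:norms}, give $W_i\prec1$, $w_i-1\prec\sqrt{\lambda/p}$ and $E_i\prec\lambda$. Put $m_j=\frac1k\sum_{i\in I}w_i^2g_{ij}^2$ and $e_j=|m_j-3/\hat\kappa_j|$. By \eqref{eq:key} and \eqref{eq:expand},
\begin{equation}\label{eq:TI}
pT_I+\sum_je_j^2\le\sqrt{24V}\,\bar W+O_\prec(\lambda).
\end{equation}
On $\mathsf R_k(\alpha)$ we have $T_I>0$, and hence $\sum_je_j^2\prec\sqrt V$.

We next show that $\hat V$ cannot be much smaller than $V$ on this event. The form $\g_i^\top R^{\circ3}\g_i$ has mean $V$ and variance $2\tr((R^{\circ3}R)^2)\le2\lambda^2V$. Also $m_j\le d_j(1+e_j)$. By Lemma~\ref{lem:gauss}(c) and H\"older's inequality, w.o.p.,
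\begin{align*}
(1-p^{-c})V&\le\frac1k\sum_{i\in I}w_i^2\g_i^\top R^{\circ3}\g_i=\sum_{j,l}\sqrt{m_jm_l}\,\hat R_{jl}R_{jl}^3\\
&\le\hat V^{1/4}\Big(\sum_{j,l}(1+e_j)^{2/3}(1+e_l)^{2/3}R_{jl}^4\Big)^{3/4}.
\end{align*}
Since $\sum_lR_{jl}^4\le\lambda$, the last sum is at most
\[
\sum_{j,l}(1+e_j)^2R_{jl}^4\le\Big(\sqrt V+\big(\lambda\textstyle\sum_je_j^2\big)^{1/2}\Big)^2.
\]
On $\mathsf R_k(\alpha)$ this is at most $(1+p^{-c})V$ w.o.p., and so $\hat V\ge(1-p^{-c})V$.

Put $u=\alpha k/n$ and $t=\bar\Phi^{-1}(u)$. Then $\ES(u)\lesssim\sqrt{\log p}$ and $\ES(u)-t\gtrsim1/\sqrt{\log p}$. By \eqref{eq:TI}, outside a negligible event, rejection implies
\[
\ES(u)-p^{-c}<\bar W\le t+\frac1k\sum_{i=1}^n(W_i-t)_+.
\]
Lemma~\ref{lem:tail} shows that $\E(W_i-\log p)_+\le\P(W_i>\log p)^{1/2}$ is negligible. Integrating the tail estimate of that lemma then gives
\[
\E(W_i-t)_+=(1+o(1))\E(z-t)_+=(1+o(1))\,u\,(\ES(u)-t).
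\]
By Markov's inequality, the rejection probability is at most $(1+o(1))nu/k+o(1)=\alpha+o(1)$.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $\g\sim N(0,R)$ with $\lambda\le p^{1/2-\delta}$ for a fixed $\delta>0$, and let $W=\sum_jH_4(g_j)/\sqrt{24V}$. Then $\P(W>x)/\bar\Phi(x)\to1$, uniformly over $x\le\log p$ and such $R$.
\end{lemma}

\begin{proof}
We bound the relative error in terms of itself, in the manner of \citet{cfs}. The variable $W$ has unit variance and lies in the fourth Wiener chaos. For $r=1,2,3$, the $r$th contraction of its kernel has squared norm
\[
(24V)^{-2}\tr\big((R^{\circ r}R^{\circ(4-r)})^2\big)\le\lambda^2/V\le p^{-2\delta}.
\]
Here we used $\|R^{\circ d}\|_{\op}\le\lambda$ for $d\ge1$, and $\|R^{\circ d}\|_2^2\le V$ for $d\ge2$. By Lemma~\ref{lem:gauss}(c,d), the variable $\Xi$ of part (d) satisfies $|\Xi-1|\le p^{-\delta/2}$ outside an event of probability $O(\exp(-p^{c}))$.

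Let $f$ be the bounded solution of Stein's equation $f'(y)-yf(y)=1\{y\le x\}-\Phi(x)$. It satisfies $|f'|\le1$, and so
\begin{equation}\label{eq:stein}
|\P(W>x)-\bar\Phi(x)|=|\E f'(W)(1-\Xi)|\le p^{-\delta/2}\E|f'(W)|+O(\exp(-p^c)).
\end{equation}
This settles $x<0$. Now let $0\le x\le\log p$, and put $L=\sup_{0\le y\le\log p}\P(W>y)/\bar\Phi(y)$. For $y<x$ we have $f'(y)=\bar\Phi(x)(1+y\Phi(y)/\varphi(y))$, which lies in $[0,\bar\Phi(x)]$ when $y\le0$. Moreover,
\[
\E\big(e^{W^2/2}1\{0\le W\le x\}\big)\le1+L\int_0^xye^{y^2/2}\bar\Phi(y)\,dy\le1+Lx.
\]
Hence $\E|f'(W)|\le C(1+L)(1+x)^2\bar\Phi(x)$. By \eqref{eq:stein}, the relative error is at most $o(1)(1+L)$. This first shows that $L$ is bounded, and then proves the lemma.
\end{proof}

\section{Power}\label{app:power}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
By invariance, take $X=Y$. Weak dependence gives $\log r_i-\E\log r_i\prec p^{-1/2}$ and $\log c_j-\E\log c_j\prec n^{-1/2}$. So all of $r_i,c_j,\bar m$ lie in a fixed interval $[1/C,C]$ w.o.p. Let $\bar r_i$ be $r_i$ clipped to this interval. Then w.o.p.
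\begin{equation}\label{eq:A}
|\hat\Sigma_{jl}|\le C|A_{jl}|,\qquad\text{where}\quad A=\frac1n\sum_i\bar r_i^{-2}\y_i\y_i^\top.
\end{equation}
Weak dependence of the columns gives $\|\E\y_i\y_i^\top\|_{\op}\le C$, and hence $\|\E A\|_{\op}\le C$. Weak dependence of the rows gives $\|A_{jl}-\E A_{jl}\|_{L^4}\le Cn^{-1/2}$. Therefore
\[
\E\|A\|_2^2\lesssim p+p^2/n\qquad\text{and}\qquad\E\|A\|_4^4\lesssim p+p^2/n^2.
\]
This argument did not use identical distribution of the rows. Applied to $Y^\top$, it gives $\|\hat\Gamma\|_4^4=O_{\P}(n+n^2/p^2)$. The bounds on $\hat\sigma$ and $\hat\sigma_{\sep}$ follow.

For $T$, put $\kappa_j=\E y_{1j}^4$ and $v_{ij}=\sqrt{3/\kappa_j}\,y_{ij}$. Then
\[
\E v_{ij}^4=3\E v_{ij}^2=9/\kappa_j\qquad\text{and}\qquad\E H_4(v_{ij})=3-9/\kappa_j.
\]
Let $a_i=\exp(\E\log r_1)/\bar r_i$, so that $\|a_i-1\|_{L^q}\le C_qp^{-1/2}$. W.o.p., the columns of $\tilde X$ are multiples of those of $(a_iv_{ij})$, and we apply \eqref{eq:key} to the latter. Their moments satisfy $\|m_{4j}-3m_{2j}\|_{L^2}\lesssim n^{-1/2}+p^{-1/2}$, and $\min_jm_{4j}\ge c$ w.o.p. Hence
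\[
T=\frac1{np}\sum_{i,j}H_4(a_iv_{ij})+O_{\P}\Big(\frac1n+\frac1p\Big).
\]
Now use $H_4(av)=H_4(v)+2(a^2-1)(v^4-3v^2)+(a^2-1)^2v^4$. Since $v_{ij}^4-3v_{ij}^2$ is centered, the last two terms average over each row to $O(1/p)$ in $L^1$. The first term averages to $\Delta+O_{\P}((np)^{-1/2})$, by weak dependence of the rows and then of the columns.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:factor}]
Suppose that $Q$ is a factor. Multiplying the columns of $S$ by i.i.d.\ copies of $b$ makes every row $N(0,I_p)$. Lemma~\ref{lem:dom} gives $\beta(Q)\le\alpha$, and the constant test gives equality.

Now suppose that $Q$ is not a factor, and take $X=S$. The bound \eqref{eq:A} remains valid, with $\|\E A\|_{\op}\le C$ and $\var A_{jl}\le C/n$ for $j\ne l$. The diagonal entries of $A$ are uniformly integrable, so $\sum_jA_{jj}^2\le\tr(A)\max_jA_{jj}=o_{\P}(p^2)$. Thus $\hat\varsigma=o_{\P}(1)$.

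Up to column factors, $\tilde x_{ij}=a_is_{ij}$ with $\max_i|\log a_i|=o_{\P}(1)$. Removing the $a_i$ changes the distance that defines $D$ by at most this maximum. For any $b_1,\dots,b_p$, the empirical law of $(b_js_{ij})$ is close to a scale mixture of $Q$. The Kolmogorov distance between them is at most the average distance between the empirical laws of the columns of $S$ and $Q$, which is $o_{\P}(1)$. Therefore $D\ge D_0-o_{\P}(1)$, where $D_0$ is the distance from $\Phi$ to the set of scale mixtures of $Q$.

If $D_0=0$, there are variables $b^{(l)}>0$, independent of $s\sim Q$, with $b^{(l)}s\Rightarrow N(0,1)$. Then $\log b^{(l)}$ is tight, and a subsequential limit exhibits $Q$ as a factor. Hence $D_0>0$, and the omnibus test is consistent.
\end{proof}

\section{Exact minimax power}\label{app:sharp}

In this appendix $W(\x)=\sum_jH_4(x_j)/\sqrt{24p}$. For a density $f$ on $\R$, we write $f^p$ for both the product density and the product law. We say that $f$ has \emph{type} $\theta\in[0,\log p]$ if it puts negligible mass outside $[-\log p,\log p]$ and, uniformly on this interval,
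\[
\frac{f}{\varphi}=1+\frac{\theta H_4}{\sqrt{24p}}+O(p^{-1/2-c}).
\]
Let $\varphi_v$ be the $N(0,v)$ density. We have $\partial_v^l\varphi_v=2^{-l}H_l\varphi$ at $v=1$. Also $\partial_v^l\varphi_v\prec\varphi$ on the interval above, for fixed $l$ and $|v-1|\le p^{-1/5}$.

In part (a), put $\mu=\kappa\sqrt{p/24}$, so that $\mu\to0$ and $\mu\sqrt{(2a-1)\log p}\to\tau$. By Taylor's theorem, the density $f_0$ of $Q_h$ satisfies $f_0/\varphi=1+h^2H_4/8+O_\prec(h^4)$. Thus $f_0$ has type $\mu$.

\subsection{Attainability in Theorem~\ref{thm:sharp}(a)}

Fix $0<\e<\min\{a-1/2,1/2\}$, and let $k=\lceil p^{1/2+\e}\rceil$ and $t=\bar\Phi^{-1}(\alpha k/n)$. Then $t^2\sim(2a-1-2\e)\log p$. So $\mu t$ has a limit $\tau_\e$, which tends to $\tau$ as $\e\to0$. We show that the refined test has power tending to one if $v_*=\tau_\e+\log\alpha$ is positive. By invariance, take $X=S$.

\emph{The largest row statistics.} For fixed $v\ge0$, Lemma~\ref{lem:lr} and Lemma~\ref{lem:tail} with $R=I_p$ give
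\[
\P\big(W(\s_i)>t+v/t\big)\ge(1-o(1))e^{\mu t}\bar\Phi(t+v/t)=(1-o(1))e^{v_*-v}k/n.
\]
The rows are independent, so at least $(e^{v_*-v}-o_{\P}(1))k$ of them exceed this level. Let $W^*$ be the mean of the $k$ largest $W(\s_i)$. Taking $v=0$ shows that these all exceed $t$ with probability tending to one. Integrating over $v$ then gives
\begin{equation}\label{eq:top}
t(W^*-t)\ge\int_0^\infty\min\{1,e^{v_*-v}\}\,dv-o_{\P}(1)=1+v_*-o_{\P}(1).
\end{equation}

\emph{The effect of normalization.} Since $\E\log|s_{11}|=\log\gamma+O(h^2)$, we can write $\tilde x_{ij}=s_{ij}e^{a_i-b_j}$, with $a_i\prec p^{-1/2}$ and $b_j=\log c_j-\E\log c_j\prec n^{-1/2}$. The entries of $S$ are independent and sub-Gaussian, so the standard bound $\|S\|_{\op}\lesssim\sqrt n+\sqrt p$ holds w.o.p. Hence $\|\hat\Sigma\|_{\op}\lesssim1+p/n=o(p^{1/2-\e})$ w.o.p.

With $\psi(x)=xH_4'(x)$, Taylor's theorem gives
\[
\sum_jH_4(\tilde x_{ij})-\sum_jH_4(s_{ij})=\sum_j(a_i-b_j)\psi(s_{ij})+O_\prec(1+p/n).
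\]
We have $\E\psi(s_{ij})=4\kappa$, so $\sum_j\psi(s_{ij})\prec\sqrt p$. The variables $b_j\psi(s_{ij})$ are independent over $j$, with means $O(1/n)$ and $L^q$ norms $O(n^{-1/2})$. The whole difference is therefore $O_\prec(1+p/n)$. By the choice of $I$,
\begin{equation}\label{eq:sel}
\frac1k\sum_{i\in I}\sum_jH_4(\tilde x_{ij})\ge\sqrt{24p}\,\big(W^*-O_\prec(p^{-\e})\big).
\end{equation}

\emph{The column moments.} Let $m_{2j},m_{4j}$ be the moments of $(\tilde x_{ij})_{i\in I}$, and put $\delta_j=|m_{2j}-1|+|m_{4j}-3|$. We claim that
\begin{equation}\label{eq:delta}
\sum_j\delta_j^2\prec p/k.
\end{equation}
Fix a set of $k$ rows and $d\in\{2,4\}$. Let $U_j$ be the centered average of $s_{ij}^d1\{|s_{ij}|\le\log p\}$ over these rows. The $U_j$ are independent and sub-Gaussian with variance proxy $\log^8p/k$, so
\[
\E\exp\Big(\frac{k\sum_jU_j^2}{4\log^8p}\Big)\le2^{p/2}.
\]
A union bound over at most $n^k$ sets shows that w.o.p.\ $\sum_jU_j^2\le4(p+k\log n)\log^8p/k$ for all of them. The truncation, the factors $e^{a_i-b_j}$ and the excess $\kappa$ change each moment by $O_\prec(k^{-1/2})$. This proves \eqref{eq:delta}.

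The right side of \eqref{eq:key} for column $j$ is at most $C\delta_j^2$. This is clear if $m_{4j}\ge1$. Otherwise it is at most $10$, while $\delta_j\ge2$. Together with \eqref{eq:sel}, we get
\[
pT_I\ge\sqrt{24p}\,\big(W^*-O_\prec(p^{-\e})\big).
\]

\emph{The variance estimate.} Since $d_j^4\le1+C\delta_j$, the diagonal part of $\hat V$ is $p(1+O_\prec(k^{-1/2}))$. By \eqref{eq:delta}, only $O_\prec(p/k)$ columns have $\delta_j>1/2$. As $\hat\kappa_j\le k$, this gives $\sum_j\hat\kappa_j\prec p$. The set $I$ depends only on the absolute values of the entries, and given these, the signs are independent and uniform. So for $j\neq l$, the conditional mean of $\hat R_{jl}^4$ is at most $3\hat\kappa_j\hat\kappa_l/k^2$. Since $d_j\le3$, the off-diagonal part of $\hat V$ has conditional mean $O_\prec(p^{1-2\e})$. Thus $\hat V\le p(1+p^{-c})$ with probability tending to one.

\emph{Conclusion.} Mills' ratio gives $t(\ES(\alpha k/n)-t)\to1$. So \eqref{eq:top} and the bounds above show that $\P(\mathsf R_k(\alpha))\to1$.

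For a general $\tau>0$, run the test at a nominal level $\alpha'\in(e^{-\tau_\e},1)$. By Theorem~\ref{thm:refined}, keeping each rejection with a suitable probability $\min\{1,\alpha/\alpha'\}-o(1)$ yields a test of level $\alpha$. Letting $\alpha'\downarrow e^{-\tau_\e}$ and $\e\to0$ gives $\liminf\beta(Q_h)\ge\min\{1,\alpha e^\tau\}$. For $\tau=0$ the constant test suffices.\qed

\subsection{Impossibility in Theorem~\ref{thm:sharp}}

\noindent\emph{Part (b).} Let $\omega$ be a uniform sign independent of $z$, and let $s=\sqrt{1+h\omega}\,z\sim Q_h$. Bayes' formula gives $|\E(\omega\mid s)|\le Ch(1+s^2)$. If $c_0$ is small, then Lemma~\ref{lem:riesz} applies with $K=n$. We use it independently in each column to obtain signs $\omega_1,\dots,\omega_p$. Each row of $(s_{ij}/\sqrt{1+h\omega_j})$ is then within negligible total variation distance of $N(0,I_p)$. By maximal coupling, outside a negligible event its law is dominated by $N(0,I_p)$. Lemma~\ref{lem:dom} gives $\beta(Q_h)\le\alpha+o(1)$.

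\medskip
\noindent\emph{Part (a).} Fix $\e\in(0,1/8)$, and define $t>0$, $\rho$, $\eta$ and $v_0$ by
\[
e^{-t^2/2}=\frac{p^{1/2-3\e}}{n},\qquad\rho=p^{-1/4-\e},\qquad\frac{\eta\rho}2=\frac t{\sqrt{24p}},\qquad v_0=1-2\eta\rho.
\]
Then $\rho\le\eta\prec p^{-1/4+\e}$ for large $p$. Also, $\mu t$ has a limit $\tau'_\e$, which tends to $\tau$ as $\e\to0$.

\emph{Two auxiliary densities.} Given $z$, draw a sign $\omega$ with $\E(\omega\mid z)=\eta H_2(z)1\{|z|\le2\log p\}$. Note that $\E\omega$ is negligible. Let $f_1$ be the density of
\begin{equation}\label{eq:sprime}
s'=\sqrt{v_0(1+\rho\omega)}\,z.
\end{equation}
On $[-\log p,\log p]$, Taylor's theorem gives
\begin{align*}
f_1&=\frac12\sum_{\omega=\pm1}\big(\varphi_v+2\omega\eta v\,\partial_v\varphi_v\big)\Big|_{v=v_0(1+\rho\omega)}\\
&=\varphi\Big(1+\frac{v_0-1}2H_2+\eta\rho\Big(H_2+\frac12H_4\Big)+O_\prec(\rho^2)\Big).
\end{align*}
The terms in $H_2$ cancel, so $f_1$ has type $t$. Comparing the two summands also shows that $\E(\omega\mid s')\prec\eta$.

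Next let $f_2$ be the density of $s/\sqrt{1+\rho\omega'}$, where $s\sim Q_h$ and $\omega'$ is an independent uniform sign. This is a normal scale mixture whose variance $v$ satisfies $\E v=1+O(\rho^2)$, $\E(v-1)^2=h^2+O(\rho^2)$ and $|v-1|\lesssim p^{-1/4}$. So $f_2$ has type $\mu$.

Let $\mathcal G$ be the intersection of the sets that Lemma~\ref{lem:lr} gives for $f_0,f_1,f_2$. Define the set of extreme rows $\mathcal X=\mathcal G\cap\{W>t\}$. Since $\mu<t$, on $\mathcal X$ we have
\[
\frac{f_0^p}{f_1^p}=\exp\Big((\mu-t)W+\frac{t^2-\mu^2}2+o(1)\Big)\le\pi,\qquad\text{where}\quad\pi=2e^{\mu t-t^2/2}\to0.
\]

\emph{The coupling.} Put $K=\lceil2n\pi\rceil\asymp p^{1/2-3\e}$. Then $K\eta^2\prec p^{-\e}$, so Lemma~\ref{lem:riesz} applies to $(s',\omega)$. Using it independently in each column, we obtain a pool of $K$ i.i.d.\ rows with law $f_1^p$, together with signs $\omega_1,\dots,\omega_p$. Let $B=\diag((1+\rho\omega_j)^{-1/2})$. By \eqref{eq:sprime}, each pool row multiplied by $B$ is within negligible total variation distance of $N(0,v_0I_p)$. The vector of signs is within negligible distance of uniform.

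Independently of all this, draw i.i.d.\ rows $\s_1^\circ,\dots,\s_n^\circ$ from $f_0^p$ conditioned on $\mathcal X^c$. Flag each index $i$ independently with probability $\pi$. A flagged index takes the next unused pool row, or a fresh draw from $f_1^p$ if the pool is empty. It keeps this row as $\s_i$ with probability $1_{\mathcal X}f_0^p/(\pi f_1^p)$. In all other cases, put $\s_i=\s_i^\circ$. The rows $\s_i$ are then exactly i.i.d.\ with law $f_0^p$. The pool suffices with probability tending to one.

\emph{The rows of $SB$.} Each pool row is used at most once. Outside an event of probability $o(1)$, the kept rows therefore contribute at most $(K/n)N(0,v_0I_p)$ to the average row law of $SB$.

The row $\s_i^\circ$ is independent of the signs, and its density is at most $f_0^p/(1-\pi)$. So outside a negligible event, $B\s_i^\circ$ has density at most $f_2^p/(1-\pi)$. In particular, $\s_i^\circ$ and $B\s_i^\circ$ both lie in $\mathcal G$ w.o.p., and then $W(\s_i^\circ)\le t$. Taylor's theorem and Hoeffding's inequality for the signs give
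\[
W(B\s_i^\circ)-W(\s_i^\circ)=-\frac{\rho}{2\sqrt{24p}}\sum_j\omega_js_{ij}^\circ H_4'(s_{ij}^\circ)+O_\prec(\rho^2\sqrt p)\ \prec\ p^{-2\e}.
\]
Hence $B\s_i^\circ\in\mathcal G\cap\{W\le t+1\}$ w.o.p. On this set, $f_2^p\le e^{\mu(t+1)+o(1)}\varphi^p$.

Lemma~\ref{lem:dom} thus applies with
\[
\Lambda=(e^{\tau'_\e}+o(1))\,N(0,I_p)+\frac Kn\,N(0,v_0I_p).
\]
Since $K/n\to0$, we get $\limsup\beta(Q_h)\le\alpha e^{\tau'_\e}$. Letting $\e\to0$ completes the proof.\qed

\subsection{Supporting lemmas}

\begin{lemma}\label{lem:dom}
Let $S$ have i.i.d.\ entries from $Q$. Let $B$ be a random positive diagonal matrix and $\mathcal E$ an event, both of which may depend on $S$. Suppose that
\[
\frac1n\sum_{i=1}^n\P(B\s_i\in\cdot\,,\ \mathcal E)\le\Lambda
\]
for a finite rotation-invariant measure $\Lambda$ on $\R^p\setminus\{0\}$ with total mass $M$. Then $\beta(Q)\le M\alpha+\P(\mathcal E^c)$.
\end{lemma}

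\begin{proof}
After a uniformly random permutation of the rows, all $n$ measures in the sum equal a single measure $\nu\le\Lambda$. Define a probability measure on matrices as the sum of two parts. The first is $M^{-1}\P(SB\in\cdot\,,\ \mathcal E)$. The second is the image of $(\Lambda-\nu)/M$ under the map that repeats a row $n$ times. Under this measure, every row has the spherical law $\Lambda/M$. Multiplication by a deterministic positive diagonal matrix $B_0$ therefore gives a law that satisfies \eqref{eq:null}. Consequently, every test of level $\alpha$ obeys
\[
\E\phi(SBB_0)\le M\alpha+\P(\mathcal E^c).
\]
As in the Hunt--Stein theorem, average this bound over independent $N(0,L^2)$ values of $\log(B_0)_{jj}$. Given $(S,B)$, the total variation distance between $BB_0$ and $B_0$ tends to zero as $L\to\infty$. By dominated convergence, the same bound holds for $\inf_{B_0}\E\phi(SB_0)$.
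\end{proof}

\begin{lemma}\label{lem:riesz}
Let $s$ be a random variable and $\omega$ a random sign, and put $F(s)=\E(\omega\mid s)$. Let $K$ be an integer with $\log K\asymp\log p$. Suppose that $\E\omega$ is negligible, $K\,\E F(s)^2\le1/100$, and $|F(s)|\le K^{-1/4}$ w.o.p. Then there are i.i.d.\ copies $s_1,\dots,s_K$ of $s$ and a single sign $\omega^*$ such that each pair $(s_i,\omega^*)$ is within negligible total variation distance of $(s,\omega)$.
\end{lemma}

\begin{proof}
Let $\bar F$ be $F1\{|F|\le K^{-1/4}\}$ minus its mean. Then $\E|F-\bar F|$ is negligible, $|\bar F|\le2K^{-1/4}$ and $\E\bar F^2\le\E F^2$. For i.i.d.\ copies $s_1,\dots,s_K$, define
\[
\Psi=\frac12\operatorname{Im}\prod_{i=1}^K\big(1+2\sqrt{-1}\,\bar F(s_i)\big).
\]
Each factor has mean one, so $\E(\Psi\mid s_i)=\bar F(s_i)$. Also, $|\Psi|\le\frac12\exp(2\sum_i\bar F(s_i)^2)$. With $q=\sqrt K/8$ we have $2q\bar F^2\le1$, and hence
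\[
\E|\Psi|^q\le2^{-q}(1+4q\,\E\bar F^2)^K\le(e^{1/25}/2)^q,
\]
which is negligible. Let $\Psi'$ be $\Psi$ clipped to $[-1,1]$. Then $\E|\Psi-\Psi'|\le\E|\Psi|^q$. Draw $\omega^*$ with conditional mean $\Psi'$ given $s_1,\dots,s_K$. It follows that $\E|\E(\omega^*\mid s_i)-F(s_i)|$ is negligible, which is the claim.
\end{proof}

\begin{lemma}\label{lem:lr}
If $f$ has type $\theta$, then $\log(f^p/\varphi^p)=\theta W-\theta^2/2+o(1)$ uniformly on a set that has overwhelming probability under $\tilde f^p$, for each density $\tilde f$ that has a type. This includes $\tilde f=\varphi$.
\end{lemma}

\begin{proof}
Let $c<1/2$ be an exponent in the type condition for $f$. Restrict all integrals to $[-\log p,\log p]$, which discards negligible mass. Put $\zeta=f/\varphi-1\prec p^{-1/2}$ and
\[
r=\log(1+\zeta)-\theta H_4/\sqrt{24p}=O(p^{-1/2-c}).
\]
The integrals $\int\zeta\varphi$ and $\int H_4\varphi$ are negligible. Therefore
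\[
\int r\varphi=-\frac12\int\zeta^2\varphi+O_\prec(p^{-3/2})=-\frac{\theta^2}{2p}+O_\prec(p^{-1-c}).
\]
Since $\tilde f/\varphi-1\prec p^{-1/2}$, the same formula holds for $\int r\tilde f$. Under $\tilde f^p$, Hoeffding's inequality now gives $\sum_jr(x_j)=-\theta^2/2+O_\prec(p^{-c})$. We may take the set on which $\max_j|x_j|\le\log p$ and $|\sum_jr(x_j)+\theta^2/2|\le p^{-c/2}$.
\end{proof}

\section{Background results}\label{app:back}

\begin{lemma}\label{lem:gauss}
Let $\g\sim N(0,R)$, where $R$ is a correlation matrix with $\|R\|_{\op}=\lambda$.
\begin{enumerate}
\item[(a)] \textup{(Mehler's formula.)} The Hermite polynomials satisfy $\E H_d(g_j)H_{d'}(g_l)=1\{d=d'\}\,d!\,R_{jl}^d$. Hence $|\operatorname{cov}(f(g_j),f(g_l))|\le|R_{jl}|\var f(z)$, and $|R_{jl}|$ may be replaced by $R_{jl}^2$ if $f$ is even.
\item[(b)] \textup{\citep[Theorem~1]{cdp}.} For non-negative measurable functions $f_j$,
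\[
\E\prod_jf_j(g_j)\le\prod_j\big(\E f_j(z)^\lambda\big)^{1/\lambda}.
\]
\item[(c)] \textup{\citep[Theorem~6.7]{janson}.} If $U$ is a polynomial of degree $d$ in $\g$, then $\P(|U|>x\|U\|_{L^2})\le\exp(-c_dx^{2/d})$ for $x\ge2$, where $c_d>0$ depends only on $d$.
\item[(d)] \textup{\citep[Theorem~2.9.1 and Lemma~5.2.4]{np}.} Let $W=I_4(f)$ be an element of the fourth Wiener chaos of a standard normal vector, with $\E W^2=1$, and put $\Xi=\|\nabla W\|_2^2/4$. Then $\E W\psi(W)=\E\,\Xi\psi'(W)$ for Lipschitz $\psi$, and
\[
\E(\Xi-1)^2\le C\max_{1\le r\le3}\|f\otimes_rf\|^2
\]
for an absolute constant $C$.
\end{enumerate}
\end{lemma}

\end{document}
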